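# On the Approximation of Example-Based Abductive Explanations for Random Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

An anchored abductive explanation is a correct explanation that covers many of the $m$ reference instances supporting a prediction. Deciding whether $k$ of them can be covered is known to be $\Sigma_2^p$-complete. We determine the complexity of the weaker task of distinguishing "$k$ can be covered" from "not even $s$ can be covered", for all $1\le s\le k\le m$. Let $\lambda=\log_2\big(\binom ms/\binom ks\big)$. Under randomized reductions running in time polynomial in $m$ and the input size, this task is equivalent to evaluating $\exists\forall$-quantified circuits with $\lambda\pm O(1)$ existential variables. Hardness holds for random forests of depth two, without a domain theory or opposing reference instances. Deterministic versions of the reductions give a dichotomy. For fixed rationals $a,b\in(0,1)$, distinguishing coverage at least $m-m^a$ from coverage below $m^b$ is coNP-complete if $a+b\le1$, and $\Sigma_2^p$-complete otherwise. In particular, approximating the best coverage within $m^{1-\varepsilon}$ is $\Sigma_2^p$-hard for every fixed $\varepsilon>0$.

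## 1 Introduction

Formal approaches to explainable AI justify a prediction by a condition that provably enforces it. Abductive explanations [Ignatiev et al., 2019] are the standard example. A correct condition may nevertheless fail to convince a user who knows no case to which it applies. For this reason, Audemard et al. [2024] ask for *anchored* explanations, which cover many reference instances of the predicted class and none of the other class.

Their main result is that deciding the existence of an explanation covering $k$ reference instances is $\Sigma_2^p$-complete, even for random forests. This concerns exact optimization. A user would often accept much less, and their algorithm indeed produces explanations of increasing coverage until it is stopped. One would therefore like to know how much coverage must be given up before polynomially many calls to a SAT solver suffice.

There is a naive way to trade coverage for time. Suppose that $k$ of the $m$ reference instances can be covered together, and that the user is content with $s$. Draw $s$ of them at random and ask a SAT solver whether they can be covered. Each attempt succeeds with probability at least $2^{-\lambda}$, where

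$$\lambda=\lambda(m,k,s)=\log\frac{\binom ms}{\binom ks}$$

and logarithms are in base two.

We show that this number measures the difficulty of the problem itself. Our contributions are the following.

- **An equivalence for all thresholds.** Distinguishing coverage at least $k$ from coverage below $s$ reduces to an $\exists\forall$ formula with $\lceil\lambda\rceil+3$ existential variables. Conversely, it can express every such formula with $\lfloor\lambda\rfloor$ existential variables, already on forests of depth two. Both reductions are randomized, and polynomial in $m$ and the input size.
- **A dichotomy under deterministic reductions.** For thresholds that are polynomial-time functions of $m$, the problem is coNP-complete when $\lambda=O(\log m)$ and $\Sigma_2^p$-complete when $\lambda\ge m^{\varepsilon}$. The earlier theorem is recovered by taking $s=k=\lceil m/2\rceil$.
- **The approximation ratio.** Ratio $O(m/\log m)$ is achievable in polynomial time with a SAT oracle, while ratio $m^{1-\varepsilon}$ is $\Sigma_2^p$-hard. Ratio $o(m/\log m)$ would give randomized SAT-oracle algorithms for $\exists\forall$-quantified circuits whose time is subexponential in the number of existential variables.

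All ratios are measured in the number $m$ of reference instances. The forests in the lower bounds are constructed by the reductions and are polynomially larger than $m$. Complete proofs follow the references.

## 2 Preliminaries

We use the setting of [Audemard et al., 2024]. Let $X$ be a set of Boolean attributes and $\Sigma$ a *domain theory* over $X$. An *instance* $\boldsymbol x$ is an assignment satisfying $\Sigma$, and $t_{\boldsymbol x}$ is the set of literals true in $\boldsymbol x$. A term $t$ *covers* $\boldsymbol x$ if $t\subseteq t_{\boldsymbol x}$. The theory $\Sigma$ and the binary classifier $f$ are given as Boolean circuits. A *random forest* is the majority vote of a list of decision trees. Its depth is the largest number of tests on a root-to-leaf path.

An *input* $I$ consists of $\Sigma$, $f$, an instance $\boldsymbol x$, and disjoint sets $R^+$ and $R^-$ of reference instances. We assume $f(\boldsymbol x)=1$, the other case being symmetric. We write $R^+=\{\boldsymbol x^1,\dots,\boldsymbol x^m\}$ and $[m]=\{1,\dots,m\}$.

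**Definition 1** ([Audemard et al., 2024]). An *abductive explanation* for $\boldsymbol x$ is a term $t\subseteq t_{\boldsymbol x}$ such that $f$ equals $1$ on every instance covered by $t$. It is *$k$-anchored* if it covers at least $k$ elements of $R^+$ and no element of $R^-$. We let $\mathrm{opt}(I)$ be the largest $k$ for which a $k$-anchored explanation exists, or $0$ if there is none.

For $S\subseteq[m]$, put

$$t_S=t_{\boldsymbol x}\cap\bigcap_{j\in S}t_{\boldsymbol x^j}.$$

Call $S$ *feasible* if $t_S$ is an abductive explanation covering no element of $R^-$. These two properties are preserved when literals of $t_{\boldsymbol x}$ are added to a term. Moreover, every $t\subseteq t_{\boldsymbol x}$ covering all $\boldsymbol x^j$ with $j\in S$ is contained in $t_S$. Hence subsets of feasible sets are feasible, and for $k\ge1$ we have $\mathrm{opt}(I)\ge k$ exactly when some $k$-element set is feasible.

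Feasibility can be written as $\forall y\,\chi(S,y)$, with a circuit $\chi$ constructed from $I$ in polynomial time. The circuit checks that $t_S$ covers no element of $R^-$, and that $f(y)=1$ if $y$ satisfies $\Sigma\wedge t_S$.

An *$\exists\forall$ formula* is a sentence $\Psi=\exists w\,\forall y\,\varphi(w,y)$, where $\varphi$ is an arbitrary Boolean circuit. We write $n$ for the number of existential variables and call $w\in\{0,1\}^n$ a *witness* if $\forall y\,\varphi(w,y)$ holds. Deciding truth is $\Sigma_2^p$-complete, and it is coNP-complete when $n=0$.

A promise problem belongs to a complexity class if some language in that class contains all its positive inputs and none of its negative inputs.

## 3 Approximately Anchored Abductive Explanations

**The gap problem.** We separate the coverage that is available from the coverage that is requested.

**Definition 2.** Given $I$ and integers $1\le s\le k\le m$, the problem $\mathrm{Gap}(k,s)$ is to answer yes if $\mathrm{opt}(I)\ge k$ and no if $\mathrm{opt}(I)<s$. Either answer is allowed otherwise.

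**Example 1.** Let $X=\{a,b,c,d\}$, $\Sigma=\top$, $f=\neg(a\wedge b)$ and $\boldsymbol x=(0,0,0,0)$. Let $R^-=\emptyset$, and let $\boldsymbol x^1,\dots,\boldsymbol x^4$ be the four unit vectors, in order. A set is feasible exactly when it does not contain both $1$ and $2$. Thus $\mathrm{opt}(I)=3$, attained by $\{\overline a\}$ and by $\{\overline b\}$. For $k=3$ and $s=2$, we have $\lambda=\log(6/3)=1$.

Our lower bounds apply to a narrow class of inputs.

**Definition 3.** An input is *restricted* if $\Sigma=\top$, $R^-=\emptyset$, $f$ is a random forest with an odd number of trees and depth at most two, and $f$ equals $1$ on $\boldsymbol x$ and on every element of $R^+$.

The main result is the following.

**Proposition 1.** *There is a constant $c$ such that the following holds for all $m\ge4$ and $1\le s\le k\le m$, with $\lambda=\lambda(m,k,s)$.*

1. *From any input $I$ with $|R^+|=m$, a randomized polynomial-time algorithm constructs an $\exists\forall$ formula with $\lceil\lambda\rceil+3$ existential variables. The formula is false if $\mathrm{opt}(I)<s$, and is true with probability at least $3/4$ if $\mathrm{opt}(I)\ge k$. A deterministic algorithm does the same without error, using at most $9\lambda+\log m+1$ existential variables.*

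2. *From any $\exists\forall$ formula $\Psi$ with $n\le\lambda$ existential variables, a randomized algorithm constructs, in time polynomial in $m$ and $|\Psi|$, a restricted input $I$ with $|R^+|=m$. With probability at least $1-2^{-m}$,*
$$\Psi\text{ true}\ \Rightarrow\ \mathrm{opt}(I)\ge k,\qquad \Psi\text{ false}\ \Rightarrow\ \mathrm{opt}(I)<s.$$

3. *If $(n\log m)^c\le\lambda$, the construction in item 2 can be made deterministic and error-free.*

*The algorithms receive $m$, $k$ and $s$ as arguments, and the polynomials do not depend on them.*

**Where the second level begins.** Up to a logarithmic factor, $\lambda$ is the product of the number of uncovered reference instances and the fraction requested.

**Lemma 1.** *Let $m\ge2$ and $r=m-k$. Then*

$$\frac{rs}{m}\ \le\ s\log\frac mk\ \le\ \lambda\ \le\ \frac{4rs}{m}\log m .$$

*If $s<m$, then also $\lambda\ge r\log\frac m{m-s}$.*

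**Corollary 1.** *Let $k(m)$ and $s(m)$ be computable in time polynomial in $m$, with $1\le s(m)\le k(m)\le m$ for all large $m$. Under deterministic many-one reductions, $\mathrm{Gap}(k(m),s(m))$ is*

- *coNP-complete if $\lambda=O(\log m)$;*
- *$\Sigma_2^p$-complete if $\lambda\ge m^\varepsilon$ for some $\varepsilon>0$ and all large $m$.*

*In particular, for fixed rationals $a,b\in(0,1)$, distinguishing $\mathrm{opt}(I)\ge m-m^a$ from $\mathrm{opt}(I)<m^b$ is coNP-complete if $a+b\le1$, and $\Sigma_2^p$-complete if $a+b>1$. All hardness statements hold on restricted inputs.*

For instance, suppose that some explanation covers all but $\sqrt m$ reference instances. The algorithm of Section 4 then finds a $\lceil\sqrt m\rceil$-anchored explanation with polynomially many SAT calls. If we only know that all but $m^{0.51}$ can be covered, the same task is $\Sigma_2^p$-hard.

Depth two is the least possible for $\Sigma_2^p$-hardness, unless $\mathrm{NP}=\Sigma_2^p$. Indeed, when $\Sigma=\top$, a forest of depth one is a linear threshold function. Feasibility is then decidable in polynomial time, which puts the problem in NP.

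**Most anchored explanations.** An algorithm has *ratio* $\rho(m)$ if, whenever $\mathrm{opt}(I)\ge1$, it returns an anchored explanation covering at least $\mathrm{opt}(I)/\rho(m)$ elements of $R^+$. Randomized algorithms below have bounded error.

**Corollary 2.**

1. *For every constant $C>0$, ratio $\lceil m/(C\log m)\rceil$ is achievable in deterministic polynomial time with a SAT oracle.*
2. *For every fixed $\varepsilon\in(0,1)$, achieving ratio $m^{1-\varepsilon}$ on restricted inputs is $\Sigma_2^p$-hard.*
3. *Suppose that ratio $o(m/\log m)$ is achievable on restricted inputs in randomized polynomial time with a SAT oracle. Then, for every $\delta>0$, $\exists\forall$ formulae can be decided in randomized time $2^{\delta n}|\Psi|^{O(1)}$ with a SAT oracle.*

Since Proposition 1 loses only an additive constant, it also preserves the exponent of the running time.

**Corollary 3.** *For every $\delta>0$, the following are equivalent for randomized algorithms with a SAT oracle.*

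1. *$\exists\forall$ formulae can be decided in time $2^{\delta n}|\Psi|^{O(1)}$.*
2. *$\mathrm{Gap}(k,s)$ can be solved in time $2^{\delta\lambda}|I|^{O(1)}$.*
3. *Statement 2 holds for restricted inputs with $k=m/2$ and $s\le\sqrt m$.*

So the naive sampling algorithm can be improved in the exponent if and only if exhaustive search over the existential variables of a quantified circuit can.

## 4 Computing Approximately Anchored Explanations

Item 1 of Proposition 1 uses a family of candidate sets that does not depend on the classifier. It is enough that every $k$-element set contain a candidate of size at least $s$. Such families are known as Turán systems. We need one whose members can be computed from their indices.

**Lemma 2.** *For $m\ge 2$ and $1\le s\le k\le m$, there is an indexed family of at most $m2^{9\lambda}$ subsets of $[m]$, each of size at least $s$, such that every $k$-element subset of $[m]$ contains one of them. The number of members, and the member with a given index, are computable in time polynomial in $m$.*

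The algorithm tests each member $T$ for feasibility and returns $t_T$ at the first success. If $\mathrm{opt}(I)\ge k$, it finds an $s$-anchored explanation after at most $m2^{9\lambda}$ SAT calls. Pairwise independent sampling reduces the number of candidates to $O(2^\lambda)$, at the price of a probability of failure.

**Example 2** (Example 1 cont'd)**.** Every three-element subset of $[4]$ contains $\{1,2\}$ or $\{3,4\}$, so $2^\lambda=2$ tests suffice. The first fails. The second returns the $2$-anchored explanation $\{\overline a,\overline b\}$.

## 5 Encoding Formulae into Reference Instances

For the converse, we assign a large set $A(w)\subseteq[m]$ to each possible witness $w$. We want $A(w)$ to be feasible when $w$ is a witness, and every feasible $s$-element set to reveal a witness.

The difficulty is that $s$ can be far smaller than $k$, and that the $s$ elements are chosen adversarially. They must still narrow the $2^n$ possibilities down to a polynomial list, and a small circuit must be able to compute that list. We arrange this by making the sets shrink along the prefixes of $w$.

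**Definition 4.** A *nested code* of length $n$ assigns a set $A(v)\subseteq[m]$ with $|A(v)|\ge k$ to every binary string $v$ of length at most $n$, so that $A(v)\subseteq A(u)$ whenever $u$ is a prefix of $v$. For $T\subseteq[m]$, let

$$L_j(T)=\{v\in\{0,1\}^j: T\subseteq A(v)\}.$$

The code has *width* $K$ if $|L_j(T)|\le K$ for all $j\le n$ and all $T$ of size $s$.

**Example 3** (Example 1 cont'd)**.** Set $A(v)=[4]$ for the empty string, $A(0)=\{1,3,4\}$ and $A(1)=\{2,3,4\}$. This is a nested code of length $1$ and width $2$. We have $L_1(\{1,3\})=\{0\}$, $L_1(\{3,4\})=\{0,1\}$ and $L_1(\{1,2\})=\emptyset$.

**From codes to forests.** The list $L_n(T)$ can be grown one bit at a time. A negative instance of the forest will be a certificate that this list contains no witness.

**Lemma 3.** *Given a formula $\Psi$ with $n$ existential variables, a circuit computing a nested code $A$ of length $n$, and integers $s$ and $K$ in unary, one can construct in polynomial time a restricted input $I$ with $|R^+|=m$ and the following property. If $A$ has width $K$, then $\mathrm{opt}(I)\ge k$ when $\Psi$ is true, and $\mathrm{opt}(I)<s$ when $\Psi$ is false.*

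**Codes of length $\lfloor\lambda\rfloor$.** We delete random elements from $[m]$ one at a time, and read a new bit of $w$ whenever the probability that a fixed $T$ has survived is halved. The expected list size then stays at most one. Limited independence suffices to bound all the lists simultaneously.

**Lemma 4.** *Let $m\ge4$ and $n\le\lambda$. In time polynomial in $m$, one can sample a circuit computing a nested code of length $n$ that has width $500m^4$ with probability at least $1-2^{-m}$.*

**Explicit codes.** Replacing the random choices by a disperser gives shorter codes deterministically.

**Lemma 5.** *There is a constant $c$ such that, if $m\ge4$ and $(n\log m)^c\le\lambda$, a circuit computing a nested code of length $n$ and width $m$ can be constructed deterministically in time polynomial in $m$.*

## 6 Other Related Work

We know of no complexity bound for anchored explanations beyond those of [Audemard et al., 2024]. Small trees are already known to make other explanation problems hard. Minimum-size sufficient reasons are $\Sigma_2^p$-complete for ensembles of constant-size trees [Bassan et al., 2025], and recognizing a maximal reason is $D^P$-hard with two tests per tree [Amadori et al., 2026]. Our passage from circuits to depth two uses the quadratic penalty of [Rosenberg, 1975].

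The closest hardness results are those of Umans [1999] and Ta-Shma et al. [2007]. They show that the minimum weight of a word in a monotone set, given by a co-nondeterministic circuit, is $\Sigma_2^p$-hard to approximate within $m^{1-\varepsilon}$, where $m$ is the word length. Blanc et al. [2022] transfer this to smallest certificates. In our setting, that objective is the number of *uncovered* reference instances, and those statements give no polynomial gap for the number covered. The idea of decoding a disperser inside the constructed instance comes from this line of work; see also [Mossel and Umans, 2002]. On the maximization side, Marx [2013] used coding to rule out fixed-parameter approximations for antimonotone circuits. Proposition 1 differs from these results in treating every pair of thresholds and in matching the upper bound up to an additive constant in the number of variables.

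Ratios of binomial coefficients also govern monotone local search [Fomin et al., 2019]. Esmer et al. [2023] prove that its approximate version is optimal when feasible sets are accessible only through oracles. Our lower bound applies to algorithms that see the whole forest.

Several ingredients are borrowed. Nested codes are a set-valued form of tree codes with sequential decoding [Wozencraft, 1957; Schulman, 1996]. The tail estimate in Lemma 4 is the method of [Schmidt et al., 1995]. Joining two copies of a disperser through their common side, as in Lemma 5, follows [Wigderson and Zuckerman, 1999]. Lemma 2 combines standard interval and block constructions, and Corollary 2(1) is the partitioning argument of [Halldórsson, 2000].

## 7 Conclusion and Perspectives

Under randomized reductions, distinguishing coverage $k$ from coverage below $s$ amounts to choosing $\lambda(m,k,s)$ bits before a coNP test. The hardness is present in forests of depth two that classify every reference instance correctly. Deterministic reductions suffice to locate the boundary $a+b=1$ between coNP and $\Sigma_2^p$.

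Two questions remain. Our explicit codes are polynomially shorter than the random ones, and explicit nested codes of length $\Omega(\lambda)$ and polynomial width would close this gap up to a constant factor. Also, our results are worst-case. It would be useful to identify properties of trained forests that permit better guarantees.

## Appendix: Proofs

Throughout, $r=m-k$. Note that $\lambda\le\log\binom ms\le m$. We use three standard facts:

- A polynomial-time algorithm can be converted in polynomial time into a circuit for a given input length.
- The $j$th subset of a given size, in lexicographic order, is computable in polynomial time.
- The field with $2^\ell$ elements can be constructed in time polynomial in $\ell$ [Shoup, 1990].

### Proof of Lemma 1

The probability that a random $s$-element set and a random $r$-element set are disjoint can be computed in two ways. This gives $\binom ks/\binom ms=\binom{m-s}r/\binom mr$, so

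$$\lambda=\sum_{i=0}^{s-1}\log\frac{m-i}{k-i}=\sum_{i=0}^{r-1}\log\frac{m-i}{m-s-i}.$$

Each term of the first sum is at least $\log(m/k)=-\log(1-r/m)\ge r/m$. Each term of the second is at least $\log(m/(m-s))$. This proves the lower bounds.

If $r+s\le m/2$, each term of the first sum is at most $\log(1+2r/m)\le4r/m$. Otherwise $\max(r,s)>m/4$. Every term of either sum is at most $\log m$, so $\lambda\le\min(r,s)\log m\le(4rs/m)\log m$. ∎

### Proof of Lemma 2

Arrange $[m]$ on a cycle, and let $A$ be any $k$-element set. For $\ell\le m$, the $m$ cyclic intervals of length $\ell$ contain on average $\ell k/m$ elements of $A$ and $\ell r/m$ other elements.

*Case $k\le m/2$.* Let $\ell=\lceil sm/k\rceil\le m$, and take all $s$-element subsets of all intervals of length $\ell$. Some interval contains at least $s$ elements of $A$, so some member is contained in $A$. Since $m/k\ge2$, the number of members per interval is

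$$\binom\ell s\le(2em/k)^s\le(m/k)^{4s}\le2^{4\lambda}.$$

*Case $k>m/2$.* Let $\ell=\min(2s,m)$, $d=\ell-s$ and $q=\lfloor\ell r/m\rfloor$. We have $q\le d$: this follows from $r<m/2$ when $\ell=2s$, and from $s\le k$ when $\ell=m$. Some interval of length $\ell$ has at most $q$ elements outside $A$. If $q=0$, take the intervals themselves.

Otherwise, cut each interval into $b=\lceil\ell/\beta\rceil$ blocks of size at most $\beta=\lfloor d/q\rfloor$. Then $q\le b\le4q\ell/d$. Take all sets obtained by deleting $q$ blocks from an interval. Each has at least $\ell-q\beta\ge s$ elements, and one of them is contained in $A$. The number of members per interval is $\binom bq\le(4e\ell/d)^q$. We bound it using Lemma 1.

- If $\ell=2s$, it is at most $(8e)^{2rs/m}\le2^{9\lambda}$.
- If $\ell=m<2s$, then $q=r$ and $m/d>2$, so it is at most $(m/d)^{5r}\le2^{5\lambda}$.

In all cases, a member is indexed by the start of an interval and the rank of a subset of prescribed size. ∎

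### Proof of Lemma 3

*Decoding.* Given $T\subseteq[m]$, compute $L_0(T)$. For $j=1,\dots,n$, extend each string of the current list by one bit in both ways, and retain the extensions $v$ with $T\subseteq A(v)$. If more than $K$ remain, keep the first $K$. This takes polynomial time.

By nestedness, every member of $L_j(T)$ extends a member of $L_{j-1}(T)$. Thus, if $|T|=s$ and $A$ has width $K$, no truncation occurs and the final list is $L_n(T)$.

*A circuit.* Write $\Psi=\exists w\forall y\,\varphi(w,y)$. Construct a circuit $\Gamma(z,y_1,\dots,y_K)$, where $z\in\{0,1\}^m$ and each $y_i$ is a separate copy of $y$. The circuit runs the decoder on $T=\{j:z_j=1\}$, obtaining $w_1,\dots,w_h$ with $h\le K$. It accepts exactly when $|T|=s$ and $\varphi(w_i,y_i)=0$ for every $i\le h$. If $A$ has width $K$, then

$$\exists y_1\dots y_K\ \Gamma(z,y_1,\dots,y_K)=1\iff |T|=s\text{ and }L_n(T)\text{ contains no witness}.\tag{1}$$

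We may assume that $\Gamma$ has $G$ gates of the form $g=a\wedge b$, where $a$ and $b$ are literals over inputs or earlier gates, and that its output is a literal $o$.

*The forest.* The attributes are the inputs of $\Gamma$, one attribute per gate, and an extra attribute $p$. For each gate $g=a\wedge b$, include six trees of depth at most two, computing

$$a\wedge b,\quad g\wedge\neg a,\quad g\wedge\neg a,\quad g\wedge\neg b,\quad g\wedge\neg b,\quad\neg g.$$

If $g=0$, the number of these trees voting $1$ is $1+ab$. If $g=1$, it is $1$, $2$ or $4$ according as both, one or none of $a,b$ are true. So the number is exactly $1$ when $g=a\wedge b$ holds, and at least $2$ otherwise.

Add a tree computing $\neg o$, a tree computing $p$, and $4G+1$ trees that always vote $1$. There are $10G+3$ trees, of which at least $5G+1$ vote $1$ on any assignment. The majority is $0$ exactly when this minimum is attained. Thus $f=0$ exactly when $p=0$ and the gate attributes describe an accepting computation of $\Gamma$.

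*The instances.* Let $\Sigma=\top$ and $R^-=\emptyset$, and let $\boldsymbol x$ be the all-zero assignment. In $\boldsymbol x^j$, set $z_j=1$, set $z_i=0$ for $i\ne j$, and set all remaining attributes to $1$. We have $f(\boldsymbol x)=1$ because $\Gamma$ rejects when $T=\emptyset$. We have $f(\boldsymbol x^j)=1$ because $p=1$. The input is therefore restricted.

For nonempty $S$, we have $t_S=\{\overline{z_j}:j\notin S\}$. This term allows $T$ to be any subset of $S$ and leaves all attributes other than $z$ free. By (1), $S$ is feasible exactly when $L_n(T)$ contains a witness for every $s$-element $T\subseteq S$.

If $w$ is a witness, then $w\in L_n(T)$ for every $T\subseteq A(w)$. So $A(w)$ is feasible and $\mathrm{opt}(I)\ge k$. If there is no witness, no set of size at least $s$ is feasible. ∎

### Proof of Lemma 4

It suffices to treat $n=\lfloor\lambda\rfloor$, since a code can be restricted to shorter strings.

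*Parameters.* For $0\le i\le r$, let

$$\lambda_i=\log\frac{\binom ms}{\binom{m-i}s},\qquad n_i=\lfloor\lambda_i\rfloor .$$

Thus $0=n_0\le\dots\le n_r=n\le m$. For $1\le i\le r$, let

$$q_i=\frac{m-i+1-s}{m-i+1}=2^{\lambda_{i-1}-\lambda_i},\qquad b_i=2^{n_i-n_{i-1}}.$$

Since $m-i\ge k\ge s$, we have $q_i\ge1/m$, and hence $b_i\le2/q_i\le2m$. Put $\theta=1+1/m$ and $\tau=3m^2$.

*Construction.* Choose independent uniformly random polynomials $P_1,\dots,P_r$ of degree less than $\tau$ over the field with $2^m$ elements. Regard a string $v\in\{0,1\}^{n_i}$ as a field element by padding it with zeros. Read $P_i(v)$ as an integer in $[0,2^m)$, and set

$$h_i(v)=1+\big(P_i(v)\bmod(m-i+1)\big).$$

For fixed $i$, the values $h_i(v)$ are $\tau$-wise independent. Since $2^m\ge m^2$, each possible value has probability at most

$$\frac1{m-i+1}+2^{-m}\le\frac\theta{m-i+1}.$$

Let $A_0$ map the empty string to $[m]$. For $v\in\{0,1\}^{n_i}$, let $u$ be its prefix of length $n_{i-1}$, and obtain $A_i(v)$ from $A_{i-1}(u)$ by deleting its $h_i(v)$th smallest element. Then $|A_i(v)|=m-i\ge k$.

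For a string $v$ of any length $j\le n$, let $i(j)$ be the largest $i$ with $n_i\le j$. Define $A(v)$ by applying $A_{i(j)}$ to the prefix of $v$ of length $n_{i(j)}$. Since $i(j)$ is nondecreasing, $A$ is a nested code. Given the polynomials, it is computable in time polynomial in $m$.

*One step of the analysis.* Fix $T$ of size $s$, and let

$$\Lambda_i=\{v\in\{0,1\}^{n_i}:T\subseteq A_i(v)\},\qquad K_i=12m^3\,\theta^{3i}\,2^{n_i-\lambda_i}.$$

As $1/2<2^{n_i-\lambda_i}\le1$ and $\theta^{3i}\le e^3$, we have $6m^3\le K_i\le250m^3$. In particular, $|\Lambda_0|=1\le K_0$.

Condition on any $P_1,\dots,P_{i-1}$ for which $|\Lambda_{i-1}|\le K_{i-1}$. Only the $N\le b_iK_{i-1}$ extensions of members of $\Lambda_{i-1}$ can belong to $\Lambda_i$. Each does so exactly when the deleted element lies outside $T$. These events are $\tau$-wise independent, and each has probability at most $\pi=\theta q_i$. By the definition of $K_i$,

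$$N\pi\le b_iq_i\theta K_{i-1}=K_i/\theta^2 .$$

Also $K_i/(m+1)\ge3m^2=\tau$, which gives $K_i-\tau\ge K_i/\theta$.

The expected number of $\tau$-element subsets of $\Lambda_i$ is at most $\binom N\tau\pi^\tau\le(N\pi)^\tau/\tau!$. If $|\Lambda_i|>K_i$, there are at least $(K_i-\tau)^\tau/\tau!$ such subsets. By Markov's inequality, the conditional probability that $|\Lambda_i|>K_i$ is at most

$$\Big(\frac{N\pi}{K_i-\tau}\Big)^{\tau}\le\theta^{-\tau}\le2^{-3m},$$

where the last step uses $\theta^m\ge2$.

*All lists.* Take a union bound over the at most $2^m$ sets $T$ and the at most $m$ choices of the first index $i$ at which $|\Lambda_i|>K_i$. Except with probability $m2^{-2m}\le2^{-m}$, we have $|\Lambda_i|\le250m^3$ for all $T$ and $i$.

Finally, $|L_j(T)|=2^{j-n_{i(j)}}|\Lambda_{i(j)}|$. The first factor is $1$ if $i(j)=r$, and is at most $b_{i(j)+1}\le2m$ otherwise. Hence $A$ has width $500m^4$. ∎

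### Proof of Lemma 5

We use the following published result.

**Disperser theorem** [Ta-Shma et al., 2007]. *For every constant $\eta>0$, every $h$, and every power of two $K\le2^h$, there is a bipartite graph with left side $\{0,1\}^h$, left degree $D=h^{O(1)}$, and right side of size $M'=\Omega(KD/h^3)$, in which every set of at least $K$ left vertices has at least $(1-\eta)M'$ neighbours. Neighbours are computable in time polynomial in $h$.*

*Prescribing the right side.* There is an integer constant $c_0\ge1$ with the following property. For all $h\ge2$ and $M\ge1$, putting $\Delta=h^{c_0}$, there are sets $N(v)\subseteq[M]$ for $v\in\{0,1\}^h$, computable in time polynomial in $h$ and $M$, such that

$$|N(v)|\le\Delta,\qquad\text{and}\qquad\Big|\bigcup_{v\in V}N(v)\Big|\ge\frac{3M}4\ \text{ whenever }|V|\ge M\Delta.\tag{2}$$

To see this, let $K$ be the least power of two with $K\ge Mh^{c_0-1}$, so that $K\le M\Delta$. If $K>2^h$, the second condition is vacuous and empty sets will do. Otherwise apply the theorem with $\eta=1/8$. For $c_0$ large enough, $D\le\Delta$ and $M'\ge M$. Number the right vertices consecutively and reduce them modulo $M$. Each residue class has at least $M'/(2M)$ vertices. A set missing at most $M'/8$ vertices therefore misses at most $M/4$ classes, which proves (2).

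*Parameters.* Let $c=6c_0+14$. For $n=0$, assign $[m]$ to the empty string. Assume now $n\ge1$, and let $h=\max(n,\lceil\log m\rceil)$. Then $2\le h\le(n\log m)^2$, so

$$\lambda\ge h^{3c_0+7}\ge32h^2\Delta^3 .$$

Lemma 1 gives

$$\frac{rs}m\ge\frac\lambda{4h}\ge8n\Delta^3.\tag{3}$$

In particular $s\ge\Delta$. Let $M=\lfloor s/\Delta\rfloor\ge s/(2\Delta)$, and take the sets $N(v)$ from (2).

*Construction.* Identify $[m]$ with $m$ distinct strings of length $h$. Call an element of $[M]$ *light* if it lies in $N(i)$ for at most $4m\Delta/M$ indices $i\in[m]$. There are at most $m\Delta$ incidences, so fewer than $M/4$ elements are not light.

For a nonempty string $u$ of length at most $n$, let $\hat u$ be $u$ padded with zeros to length $h$. Define

$$B(u)=\{i\in[m]:N(i)\cap N(\hat u)\text{ contains a light element}\}.$$

Let $A(v)$ be $[m]$ minus the union of the sets $B(u)$ over all nonempty prefixes $u$ of $v$, including $v$ itself. This map is nested. It is computable in time polynomial in $m$, since $n\le\lambda\le m$. Moreover,

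$$|B(u)|\le\Delta\cdot\frac{4m\Delta}M\le\frac{8m\Delta^3}s\le\frac rn$$

by (3). Hence $|A(v)|\ge m-r=k$.

*Width.* Let $|T|=s$ and $1\le j\le n$, and suppose that $|L_j(T)|\ge M\Delta$. Distinct strings of length $j$ have distinct paddings, and $s\ge M\Delta$. By (2), both $\bigcup_{i\in T}N(i)$ and $\bigcup_{v\in L_j(T)}N(\hat v)$ have at least $3M/4$ elements. They share at least $M/2$ elements, and so they share a light one.

Thus $i\in B(v)$ for some $i\in T$ and $v\in L_j(T)$, contradicting $T\subseteq A(v)$. Therefore $|L_j(T)|<M\Delta\le m$. Since also $|L_0(T)|\le1$, the code has width $m$. ∎

### Proof of Proposition 1

*Item 1.* Both algorithms construct a circuit mapping each $w$ to a set $T(w)\subseteq[m]$ of size at least $s$, and output

$$\exists w\,\forall y\,\chi(T(w),y).$$

This formula is false whenever $\mathrm{opt}(I)<s$.

For the deterministic algorithm, $w$ indexes the family of Lemma 2, with unused indices mapped to its first member. At most $9\lambda+\log m+1$ bits are needed. If a $k$-element set is feasible, it contains some $T(w)$, which is then feasible as well.

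For the randomized algorithm, let $w$ have $\lceil\lambda\rceil+3\le m+3$ bits, and view it as an element of the field with $2^{m+3}$ elements. Choose $\alpha$ and $\beta$ independently and uniformly in that field. Read $\alpha w+\beta$ as an integer, reduce it modulo $\binom ms$, and let $T(w)$ be the $s$-element set of that rank. The sets $T(w)$ are pairwise independent, and each possible set has probability at least $1/\big(2\binom ms\big)$.

Fix a feasible $k$-element set $A$, and let $Z$ count the strings $w$ with $T(w)\subseteq A$. Then $\mathbb E Z\ge2^{\lambda+3}\cdot2^{-\lambda-1}=4$, and pairwise independence gives $\operatorname{Var}Z\le\mathbb EZ$. By Chebyshev's inequality, $\Pr[Z=0]\le1/4$.

*Item 2.* Apply Lemma 3 with $K=500m^4$ to the code sampled in Lemma 4.

*Item 3.* Apply Lemma 3 with $K=m$ to the code of Lemma 5. ∎

### Proof of Corollary 1

Membership in $\Sigma_2^p$ follows from the deterministic part of Proposition 1(1). If $\lambda=O(\log m)$, the resulting formula has $O(\log m)$ existential variables. Using a separate copy $y_w$ of $y$ for each $w$, it is equivalent to the polynomial-size universal formula

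$$\forall(y_w)_w\ \bigvee_w\chi(T(w),y_w).$$

This gives membership in coNP. Hardness for coNP is Proposition 1(3) with $n=0$.

Suppose that $\lambda\ge m^\varepsilon$ for large $m$. Given $\Psi$, take $m=(n+m_0)^{\lceil2c/\varepsilon\rceil}$ for a sufficiently large constant $m_0$. Then $m^{\varepsilon/2}\ge n^c$ and $m^{\varepsilon/2}\ge(\log m)^c$. So Proposition 1(3) applies, and it runs in time polynomial in $|\Psi|$.

For the particular case, take $k=m-\lfloor m^a\rfloor$ and $s=\lceil m^b\rceil$. For large $m$ we have $s\le k$, and Lemma 1 gives

$$\tfrac12\,m^{a+b-1}\le\lambda\le8\,m^{a+b-1}\log m .$$

Thus $\lambda=O(\log m)$ when $a+b\le1$, and $\lambda\ge m^{(a+b-1)/2}$ for large $m$ when $a+b>1$. ∎

### Proof of Corollary 2

*Item 1.* Partition $[m]$ into $\lceil m/(C\log m)\rceil$ groups of size at most $\lceil C\log m\rceil$. Test every subset of every group, and return $t_S$ for a largest feasible set $S$ found. This takes polynomially many SAT calls. An optimal feasible set meets some group in at least $\mathrm{opt}(I)/\lceil m/(C\log m)\rceil$ elements, and that intersection is feasible.

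*Item 2.* Decreasing $\varepsilon$ if necessary, assume that it is rational. Take $k=\lceil m/2\rceil$ and $s=\lceil m^\varepsilon/2\rceil$. Lemma 1 gives $\lambda\ge s/3$, so the gap problem is $\Sigma_2^p$-hard by Corollary 1. An algorithm with ratio $m^{1-\varepsilon}$ covers at least $s$ reference instances on positive inputs, and cannot do so on negative inputs.

*Item 3.* Let $\rho(m)=o(m/\log m)$ be the ratio, and fix a rational $\gamma>0$. Given $\Psi$ with $n$ sufficiently large, take $m=2^{\lceil\gamma n\rceil}$, $k=m/2$ and $s=n\le k$. Lemma 1 gives $\lambda\ge n$, so Proposition 1(2) applies. Since $k/\rho(m)=\omega(\log m)$, we have $k/\rho(m)\ge s$ for large $n$.

The approximation algorithm therefore decides $\Psi$ with bounded error, in time $O\big((m|\Psi|)^d\big)$ for a constant $d$ independent of $\gamma$. Choose $\gamma\le\delta/d$. The finitely many small values of $n$ are handled by exhaustive search with the oracle. ∎

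### Proof of Corollary 3

Statement 1 implies statement 2 by the randomized part of Proposition 1(1), with a constant number of repetitions to reduce the error. Inputs with $m<4$ are solved by testing all subsets. Statement 2 clearly implies statement 3.

Assume statement 3, and let $\Psi$ have $n\ge2$ existential variables, adding dummy variables if needed. Take $m=2n^2$, $k=n^2$ and $s=n\le\sqrt m$. Since $k-i\ge n^2/2$ for $i<n$,

$$n\ \le\ \lambda=\sum_{i=0}^{n-1}\log\Big(2+\frac i{k-i}\Big)\ \le\ n+\sum_{i=0}^{n-1}\frac{i\log e}{n^2}\ \le\ n+1 .$$

Proposition 1(2) produces a restricted input of size polynomial in $|\Psi|$. The assumed algorithm solves it in time $2^{\delta(n+1)}|\Psi|^{O(1)}$, which proves statement 1. ∎
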